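# Branch Bundles Certify Nearby Clarke Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods based on functional encoding stop when a convex combination of branch gradients collected near the iterate is short. For a general piecewise affine function, this can happen although no approximately stationary point exists anywhere. We prove that it cannot happen for the encodable functions introduced by Luo. If the branches are $L$-smooth on a fixed neighborhood of their active domains and the active gradients are bounded by $G$, then every convex combination collected within distance $\delta$ of $x$ lies within $3Lr+128G\delta/r$ of a Clarke subgradient at a single point within distance $r$ of $x$. The estimate is sharp up to constants and is independent of the dimension, the number of branches and the conditioning of the kinks. It yields a dimension-free method for getting near an approximately Clarke stationary point. For quantiles of smooth functions in general position, which need not be weakly convex or weakly concave, the method attains the optimal smooth rate $O(\epsilon^{-2})$.

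## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^n} f(x),$$
where $f$ is continuous and agrees at each point with one of $m$ smooth branch functions. We impose no convexity or Clarke regularity. A typical example is the $k$-th smallest of $m$ smooth losses, as in value-at-risk minimization and least-median regression.

Write $\partial f$ for the Clarke subdifferential, and $\mathbb B(x,r)$ and $\overline{\mathbb B}(x,r)$ for open and closed balls. A point $x$ is *$(R,\epsilon)$-near-stationary* if $\operatorname{dist}(0,\partial f(y))\le\epsilon$ for some $y\in\mathbb B(x,R)$.

### 1.1 Motivation

The branch-information-driven method of Luo [1] stores one point for each branch it has visited. Its practical version, Algorithm 3 of [1], stops when the gradients at stored points near the iterate have a short convex combination. The convergence theory in [1] concerns Clarke stationarity, which involves branches that are active *at the same point*. This raises a question:

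> What does the stopping test certify? If several branches are active near $x$, each at its own point, and their gradients nearly cancel, must simultaneously active branches nearly cancel somewhere close to $x$?

For general piecewise smooth functions the answer is no (Example 2.1). However, Definition 2.1 of [1] has an unusual clause, introduced there to exclude redundant branches: any branch whose value ties with $f$ must actually be used nearby. We show that this clause makes the answer yes, with the same modulus as for a maximum of smooth functions. We then derive complexity bounds for near-stationarity.

### 1.2 Review of related works

The stopping test exhibits a short element of the Goldstein subdifferential [2],
$$\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|z-x\|\le\delta}\partial f(z).$$
For every Lipschitz function, a point with $\operatorname{dist}(0,\partial_\delta f(x))\le\epsilon$ can be found at a dimension-free rate [3]; see [4] for lower bounds. Near-stationarity is much harder. Kornowski and Shamir [5] proved that it requires exponentially many queries in the dimension. For weakly convex functions it is attainable with $O(\epsilon^{-4})$ subgradients [6].

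The closest earlier result is due to Tian, Zhou and So [7]. They pass from Goldstein stationarity to near-stationarity under a uniform outer Lipschitz condition, which requires the subdifferential at one nearby point to approximately contain all subdifferentials near $x$. Their applications assume a surjective data matrix, and the constants depend on its conditioning and on the sample size. We do not require such a point.

For convex functions, our main estimate is a form of the Brøndsted–Rockafellar theorem [8]; see [9] for variational principles in the weakly convex case. The first half of our proof is the usual proximal argument. The new ingredient is a second, ascending proximal step about a reflected center.

Minimizing an order statistic is known as order-value optimization [10]. The complexity analysis in [11] concerns a condition on branches whose values are within a tolerance of $f(x)$. Gradients of nearly active branches are also used in [12], where it is noted that they need not form a generalized derivative. Theorem 3.1 relates nearly active branches to exactly active ones. For affine branches, critical vertices of levels in an arrangement are counted in [13, 14], without metric estimates.

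Table 1 compares the guarantees when $R$ is of order $\epsilon$.

**Table 1.** Oracle calls for near-stationarity.

| Work | Function class | Bound |
|---|---|---|
| [5] | Lipschitz | at least $e^{\Omega(n)}$ |
| [6] | weakly convex | $O(\epsilon^{-4})$ |
| [7] | uniformly outer Lipschitz $\partial f$ | depends on a modulus of the instance |
| Theorem 4.1 | exact encodings, one active branch per call | $O(\epsilon^{-2}\min\{m,\epsilon^{-2}\}\log(m/\epsilon))$ |
| Theorem 4.2 | transversal order statistics, all branches per call | $\Theta(\epsilon^{-2})$ |

## 2 Exact encodings of piecewise-differentiable functions

Let $f:\mathbb R^n\to\mathbb R$ be continuous. Let $f_\theta$, $\theta\in\Theta$, be $m$ continuously differentiable functions with open domains $\widetilde{\mathcal D}_\theta$. Define
$$\mathcal M(x)=\{\theta:x\in\widetilde{\mathcal D}_\theta,\ f_\theta(x)=f(x)\},\qquad \mathcal D_\theta=\{x:\theta\in\mathcal M(x)\},$$
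$$\mathcal G(x)=\operatorname{conv}\{\nabla f_\theta(x):\theta\in\mathcal M(x)\}.$$
The branches in $\mathcal M(x)$ are called *active* at $x$.

**Definition 2.1.** The family is an *encoding* of $f$ if the active domains $\mathcal D_\theta$ are closed and cover $\mathbb R^n$. It is *exact* if $\partial f(x)=\mathcal G(x)$ for every $x$.

For any encoding, $f$ is locally Lipschitz and $\partial f(x)\subseteq\mathcal G(x)$ [15, Chapter 4]. Conditions 1, 2 and 4 of [1, Definition 2.1] describe an encoding. Condition 3 requires each $\theta\in\mathcal M(x)$ to be the only active branch on open sets arbitrarily close to $x$. Hence every function in Luo's class has an exact encoding [1, Proposition 2.1]. So does every finite maximum of smooth functions.

**Assumption 2.1.** There are $L\ge0$ and $\rho\in(0,\infty]$ such that, whenever $z\in\mathcal D_\theta$, the branch $f_\theta$ is defined and has an $L$-Lipschitz gradient on $\mathbb B(z,\rho)$.

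**Assumption 2.2.** $\|\nabla f_\theta(z)\|\le G$ whenever $z\in\mathcal D_\theta$. In particular, $f$ is $G$-Lipschitz.

The branches in [1] are assumed to be $L$-smooth. Suitable $\rho$ and $G$ then exist for $z$ in any compact set, because $\mathcal D_\theta$ is closed and $\widetilde{\mathcal D}_\theta$ is open. For globally $L$-smooth branches, $\rho=\infty$.

The following example, in the spirit of the channel construction in [5], shows what can go wrong without exactness.

**Example 2.1.** For $c>0$, let
$$f(y)=\min\big\{\max\{|y_1|,y_2\},\ 2|y_1|+y_2-c\big\},\qquad y\in\mathbb R^2.$$
Near $(\pm2c,0)$ we have $f=|y_1|$, so $0\in\partial_{2c}f(0)$. Near the line $y_1=0$ the second argument is strictly smaller, so every subgradient there has second coordinate $1$. For $y_1>0$ all subgradients lie in $\operatorname{conv}\{(1,0),(0,1),(2,1)\}$, and the case $y_1<0$ is symmetric. Thus
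$$\operatorname{dist}(0,\partial f(y))\ge1/\sqrt2\quad\text{for all }y,$$
however small $c$ is. The encoding by five affine functions is not exact: at $(0,c)$ the branches $\pm y_1$ tie with $f$ but are not used nearby.

Exactness does allow both convex and concave kinks. Call $C^1$ functions $f_1,\dots,f_m$ on $\mathbb R^n$ *transversal* if, whenever some of them take the same value at a point, their gradients there are affinely independent. For smooth functions this holds after almost every affine perturbation (Proposition A.1). Let $f_{(k)}$ denote the pointwise $k$-th smallest function.

**Proposition 2.1.** An encoding of $f$ by a transversal family is exact if and only if $f=f_{(k)}$ for some $k$.

*Proof.* Suppose $f=f_{(k)}$. Near a given $x$, the function $f$ is the $j$-th smallest of the branches in $\mathcal M(x)$, for a fixed $j$. Let $\theta\in\mathcal M(x)$. By affine independence, there is a direction $d$ for which the numbers $\langle\nabla f_i(x),d\rangle$, $i\in\mathcal M(x)$, are distinct and that of $\theta$ is the $j$-th smallest. For small $s>0$, only $\theta$ is active near $x+sd$. Hence $\nabla f_\theta(x)\in\partial f(x)$.

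Conversely, suppose the encoding is exact. The set $Z$ where three branches tie is a finite union of closed $C^1$ submanifolds of codimension two, so its complement is connected and dense. Fix $x\notin Z$. If one branch is active, $f$ is an order statistic near $x$. If two are active, their tie set divides a small neighborhood into two connected sides. There $f$ is one of the two branches, their minimum or their maximum. Exactness excludes the first two possibilities.

Thus $f=f_{(k(x))}$ near $x$. The index $k(x)$ is unique because tie sets are nowhere dense. It is therefore locally constant, and hence constant off $Z$. Continuity finishes the proof. ∎

## 3 From nearly active branches to active branches

The main theorem concerns an arbitrary locally Lipschitz function and smooth functions that nearly tie with it.

**Theorem 3.1.** Let $B=\overline{\mathbb B}(x,r)$ with $r>0$, and let $f$ be locally Lipschitz near $B$. Let $f_i$, $i\in S$, be finitely many functions that are $C^1$ near $B$, with $L$-Lipschitz gradients on $B$. Suppose
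$$|f_i(x)-f(x)|\le\eta\quad(i\in S),\qquad g\in\operatorname{conv}\{\nabla f_i(x):i\in S\}.$$
Put
$$\mathcal K(y)=\operatorname{conv}\big(\partial f(y)\cup\{\nabla f_i(y):f_i(y)=f(y)\}\big).$$
Then there is $y\in\mathbb B(x,r)$ with
$$\operatorname{dist}(g,\mathcal K(y))\le 2Lr+\frac{64\eta}{r}.$$

*Proof.* If $\eta=0$, take $y=x$. Otherwise, translate and subtract a common affine function so that $x=0$, $f(0)=0$ and $g=0$. Set
$$\Lambda=2L+64\eta/r^2,\qquad \sigma=\Lambda-L\ge\max\{\Lambda/2,\ 64\eta/r^2\}.$$
We must find $y\in\mathbb B(0,r)$ such that $\mathcal K(y)$ contains a vector of norm at most $\Lambda r$.

We use two standard facts [16, §2.3]. The Clarke subdifferential contains $0$ at a local extremum. The subdifferential of a finite maximum or minimum lies in the convex hull of the subdifferentials of the functions attaining it.

Let $U=\max_{i\in S}f_i$, and let $u$ minimize
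$$P(y)=\max\{f(y),U(y)\}+\tfrac\Lambda2\|y\|^2$$
over $B$.

**Claim 1.** $\|u\|\le r/4$.

*Proof of Claim 1.* Choose convex weights with $\sum_i\lambda_i\nabla f_i(0)=0$. On $B$,
$$U(y)\ge\sum_i\lambda_if_i(y)\ge-\eta-\tfrac L2\|y\|^2.$$
Therefore $-\eta+\frac\sigma2\|u\|^2\le P(u)\le P(0)\le\eta$, which gives $\|u\|^2\le4\eta/\sigma\le r^2/16$. This proves the claim.

In particular, $u$ is an interior minimizer. If $f(u)\ge U(u)$, then $-\Lambda u\in\mathcal K(u)$ and we are done. Assume from now on that $t:=U(u)>f(u)$, and let $T=\{i:f_i(u)=t\}$. There are convex weights $\mu_i$, $i\in T$, with
$$\sum_{i\in T}\mu_i\nabla f_i(u)=-\Lambda u,\qquad t+\tfrac\Lambda2\|u\|^2\le\eta. \tag{3.1}$$

Now reflect the proximal center through $u$ and ascend. Define
$$V=\min_{i\in T}f_i,\qquad \varphi(y)=V(y)-\tfrac\Lambda2\|y-2u\|^2.$$

**Claim 2.** The function $\varphi$ is concave on $B$, and
$$\varphi(y)\le\varphi(u)-\tfrac\sigma2\|y-u\|^2\quad(y\in B),\qquad \varphi(u)\le\eta-\Lambda\|u\|^2. \tag{3.2}$$

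*Proof of Claim 2.* Each function $f_i-\frac\Lambda2\|\cdot-2u\|^2$ is $\sigma$-strongly concave on $B$, so their minimum $\varphi$ is concave. Their $\mu$-average dominates $\varphi$ and equals it at $u$. By (3.1), the gradient of this average at $u$ is $-\Lambda u+\Lambda u=0$. This gives the first inequality. The second follows from $\varphi(u)=t-\frac\Lambda2\|u\|^2$ and (3.1).

Let $w$ maximize
$$Q(y)=\min\{f(y),V(y)\}-\tfrac\Lambda2\|y-2u\|^2$$
over $B$.

**Claim 3.** $\|w\|<r$, $\|w-2u\|<r$, and $f(w)\le V(w)$.

*Proof of Claim 3.* We have $\varphi(w)\ge Q(w)\ge Q(0)\ge-\eta-2\Lambda\|u\|^2$. Together with (3.2), this gives
$$\|w-u\|^2\le\frac{4\eta}{\sigma}+\frac{2\Lambda}{\sigma}\|u\|^2\le\frac{5r^2}{16}.$$
Both norms in the claim are thus at most $(1+\sqrt5)r/4<r$.

Suppose $f(w)>V(w)$. Then $Q=\varphi$ near $w$, so $w$ is a local maximizer of the concave function $\varphi$. By (3.2), $w=u$. This contradicts $f(u)<t=V(u)$ and proves the claim.

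By Claim 3, $w$ is an interior maximizer at which $f$ attains the minimum in $Q$. Hence $\Lambda(w-2u)\in\mathcal K(w)$, and this vector has norm less than $\Lambda r$. ∎

When the $f_i$ are branches of an encoding, $\mathcal K(y)\subseteq\mathcal G(y)$. This answers the question of Section 1.1.

**Corollary 3.1.** Suppose Assumptions 2.1 and 2.2 hold. Let $g=\sum_j\lambda_j\nabla f_{\theta_j}(z_j)$ be a convex combination with $\theta_j\in\mathcal M(z_j)$ and $\|z_j-x\|\le\delta$. For every finite $r$ with $0<r\le\rho/2$, there is $y\in\mathbb B(x,r)$ such that
$$\operatorname{dist}(g,\mathcal G(y))\le3Lr+128G\delta/r.$$
In particular, for an exact encoding,
$$\partial_\delta f(x)\subseteq\bigcup_{y\in\mathbb B(x,r)}\partial f(y)+\overline{\mathbb B}\big(0,\ 3Lr+128G\delta/r\big). \tag{3.3}$$

*Proof.* If $\delta>r/8$, take $y=x$; the distance is at most $2G$. Otherwise, $\overline{\mathbb B}(x,r)\subset\mathbb B(z_j,\rho)$ and
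$$|f_{\theta_j}(x)-f(x)|\le2G\delta+L\delta^2/2.$$
Replacing each $z_j$ by $x$ changes $g$ by at most $L\delta$. Theorem 3.1 bounds the distance by
$$L\delta+2Lr+128G\delta/r+32L\delta^2/r\le3Lr+128G\delta/r.\qquad∎$$

Suppose, for example, that Luo's method stops with radius $\delta$ and combined gradient norm at most $\nu$. If $L>0$ and $\sqrt{G\delta/L}\le\rho/2$, its output is
$$\big(\sqrt{G\delta/L},\ \nu+131\sqrt{GL\delta}\big)\text{-near-stationary}.$$

For $\rho=\infty$, optimizing (3.3) over radii at most $r$ gives the error $O(\max\{G\delta/r,\sqrt{GL\delta}\})$. This cannot be improved, even for maxima.

**Proposition 3.1.** Let $0<\delta\le r$, $G>0$ and $0\le L\delta\le G$. There is a maximum $f$ of four $L$-smooth, $2G$-Lipschitz functions on $\mathbb R^3$ such that $0\in\partial_\delta f(0)$ and
$$\operatorname{dist}(0,\partial f(y))\ge\tfrac1{32}\max\{G\delta/r,\sqrt{GL\delta}\}\qquad(y\in\mathbb B(0,r)).$$

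*Proof.* Put $a=\frac14\max\{G\delta/r,\sqrt{GL\delta}\}\le G/4$. Let $\psi(0)=0$, and let $\psi'(s)$ be $Ls$ clipped to $[-2a,2a]$. Take the branches
$$\pm Gy_1+ay_2,\qquad \pm Gy_3-ay_2-\psi(y_2)-G\delta.$$
The first two are active at $0$, with gradients $(\pm G,a,0)$. The last two are active at $(0,0,\pm\delta)$ respectively, with gradients $(0,-a,\pm G)$. These four gradients average to zero.

For $|s|<r$ we have $G\delta+2as+\psi(s)>0$. If $a=G\delta/(4r)$, this follows from $\psi\ge0$. Otherwise it follows from $2as+\psi(s)\ge-2a^2/L=-G\delta/8$. Consequently, the last two branches are never both active in $\mathbb B(0,r)$.

A subgradient that puts weight $\mu$ on one of them has third coordinate $\pm\mu G$ and second coordinate at least $a-4a\mu$. Whether $\mu\ge1/8$ or $\mu<1/8$, its norm is at least $a/8$. ∎

## 4 An algorithm and analysis of its complexity

Suppose Assumptions 2.1 and 2.2 hold and $f(x_0)-\inf f\le\Delta$. An oracle call at $z$ returns $f(z)$ and the gradient of one arbitrary active branch. Given $R>0$ and $0<\epsilon\le G$, set
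$$r=\min\Big\{R,\frac\rho4,\frac{\epsilon}{4800L}\Big\},\qquad \eta=\frac{\epsilon r}{300},\qquad \Lambda=\frac\eta{r^2}. \tag{4.1}$$
Then $Lr^2\le\eta/16$ and $\eta\le Gr$.

A *cut* at the center $x$ is an affine function $\ell=f_\theta(z)+\langle\nabla f_\theta(z),\cdot-z\rangle$ with
$$\|z-x\|\le r,\qquad\theta\in\mathcal M(z),\qquad\ell(x)\le f(x)+\eta.$$
On $\overline{\mathbb B}(x,r)$, every cut satisfies
$$|\ell-f_\theta|\le2Lr^2\le\eta/8,\qquad\|\nabla\ell-\nabla f_\theta\|\le2Lr. \tag{4.2}$$

The method is a proximal bundle scheme whose stopping test supplies the hypotheses of Theorem 3.1.

**Algorithm 1.** Start with $x=x_0$.

1. Let the bundle $\mathcal C$ consist of one cut taken at $z=x$.
2. Let $y$ minimize $\max_{\ell\in\mathcal C}\ell+\frac\Lambda2\|\cdot-x\|^2$ over $\overline{\mathbb B}(x,r)$. Put $t=\max_{\ell\in\mathcal C}\ell(y)$.
3. If $f(y)\le f(x)-\eta$, set $x\leftarrow y$ and go to Step 1.
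4. Otherwise, if $f(y)\le t+3\eta$, return $y$.
5. Otherwise, add CutSearch$(x,y)$ to $\mathcal C$ and go to Step 2. This is a *null step*.

**CutSearch$(x,y)$.** Let $J=\lceil2\log_2(7500\,mG/\epsilon)\rceil$ and
$$h(s)=f(x+s(y-x))-(1-s)f(x)-sf(y),\qquad q(s)=h(s)+\eta s/4.$$
Draw $\tau$ uniformly from $(0,\eta/4)$. Starting from $[a,b]=[0,1]$, bisect $J$ times while maintaining $q(a)\le\tau<q(b)$. Let $\ell$ be the linearization returned at $x+a(y-x)$. Return $\ell$ if
$$\ell(x)\le f(x)+\eta,\qquad\ell(y)\ge f(y)-\eta. \tag{4.3}$$
Otherwise, repeat with a new $\tau$.

Condition (4.3) is an approximate form of Ovchinnikov's lemma [17], by which a piecewise affine function has a piece lying weakly below it at $x$ and weakly above it at $y$. Bisection searches for useful subgradients also appear in [18]. Here the random level keeps the cost logarithmic in $m$.

**Lemma 4.1.** Each trial of CutSearch succeeds with probability at least $1/2$.

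*Proof.* For each branch active somewhere on $[x,y]$, put
$$h_\theta(s)=f_\theta(x+s(y-x))-(1-s)f(x)-sf(y).$$
The functions $h$, $q$ and $h_\theta$ are $H$-Lipschitz on $[0,1]$, where $H=3Gr\ge\eta$. Each $h_\theta'$ varies by at most $Lr^2\le\eta/16$. The final bracket has length
$$\omega=2^{-J}\le\frac{\eta^2}{66m^2H^2}.$$
At its left endpoint, $\tau-H\omega\le q(a)\le\tau$. Hence $|h(a)|\le\eta/2$.

Let $\theta$ be the branch returned at $a$. Then
$$\ell(x)-f(x)=h(a)-ah_\theta'(a),\qquad \ell(y)-f(y)=h(a)+(1-a)h_\theta'(a).$$
Failure therefore implies $h_\theta'(a)<-\eta/2$, and so
$$h_\theta'<-7\eta/16\quad\text{on }[0,1]. \tag{4.4}$$

Since $q(b)>q(a)$, there is $c\in(a,b)$ at which $q$ is differentiable and $q'(c)>0$. Some branch $\zeta$ is active along a sequence of parameters converging to $c$ and different from $c$. By closedness it is also active at $c$. Thus $h_\zeta'(c)=h'(c)>-\eta/4$, and
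$$h_\zeta'>-5\eta/16\quad\text{on }[0,1]. \tag{4.5}$$
Moreover, $h_\theta(a)=h(a)$ and $h_\zeta(c)=h(c)$ give $|h_\zeta(a)-h_\theta(a)|\le2H\omega$.

At most $m^2/4$ pairs $(\theta,\zeta)$ satisfy (4.4) and (4.5). For each pair, $h_\zeta-h_\theta$ has derivative at least $\eta/8$. This confines $a$ to a fixed interval of length at most $32H\omega/\eta$, and hence confines $\tau$ to a fixed interval of length at most $33H^2\omega/\eta$. The failure probability is at most
$$\frac{m^2}{4}\cdot\frac{33H^2\omega}{\eta}\cdot\frac4\eta\le\frac12.\qquad∎$$

The optimality conditions in Step 2 provide a convex combination $\bar\ell$ of the cuts with $\ell(y)=t$ such that $y$ minimizes $\bar\ell+\frac\Lambda2\|\cdot-x\|^2$ over the ball. In particular,
$$\nabla\bar\ell=\kappa(x-y),\qquad\kappa\ge\Lambda,\qquad\kappa=\Lambda\ \text{ if }\|y-x\|<r. \tag{4.6}$$
The second bound in the next lemma follows the standard null-step analysis of proximal bundle methods; compare [19].

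**Lemma 4.2.** At most $\min\{m-1,\ 288(Gr/\eta)^2\}$ null steps occur at one center.

*Proof.* At a null step, the new cut $\ell$ satisfies
$$\gamma:=\ell(y)-t\ge f(y)-\eta-t>2\eta.$$
By (4.2), two cuts from the same branch differ by at most $\eta/4$ on the ball. Each null step therefore adds a new branch, which gives the first bound.

Let $v$ be the optimal value in Step 2, and put $D=f(x)+2\eta-v$. Since $f(x)-Gr\le v\le f(x)+\eta$, we have $\eta\le D\le3Gr$. The test in Step 3 failed and $t\le v$, so $\gamma>D-4\eta$. Combined with $\gamma>2\eta$, this gives $\gamma\ge D/3$.

At a feasible point at distance $d$ from $y$, the new objective is at least
$$v+\frac\Lambda2d^2+(\gamma-2Gd)_+\ \ge\ v+\min\Big\{\frac\gamma2,\frac{\Lambda\gamma^2}{32G^2}\Big\}\ \ge\ v+\frac{\Lambda D^2}{288G^2}.$$
Here we bounded the new model below by $\max\{\bar\ell,\ell\}$, distinguished the cases $d\le\gamma/(4G)$ and $d>\gamma/(4G)$, and used $\Lambda D\le3G^2$.

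Thus $1/D$ increases by at least $\Lambda/(288G^2)$ at each null step. It never exceeds $1/\eta$, which gives the second bound. ∎

**Lemma 4.3.** If Algorithm 1 returns $y$, then $\operatorname{dist}(0,\mathcal G(y'))\le\epsilon$ for some $y'\in\mathbb B(y,r)$.

*Proof.* At termination, $f(x)-\eta<f(y)\le t+3\eta$. By (4.6),
$$t+\kappa\|x-y\|^2=\bar\ell(x)\le f(x)+\eta.$$
It follows that $|f(y)-t|\le3\eta$ and $\kappa\|x-y\|^2\le5\eta$. Whether $y$ lies inside the ball or on its boundary, (4.6) gives $\|\nabla\bar\ell\|\le5\eta/r$.

By (4.2), the branches contributing to $\bar\ell$ satisfy $|f_\theta(y)-f(y)|\le4\eta$. Their gradients at $y$ have a convex combination of norm at most $5\eta/r+2Lr$. They are $L$-smooth on $\overline{\mathbb B}(y,r)$ because $3r<\rho$. Theorem 3.1 therefore provides $y'\in\mathbb B(y,r)$ with
$$\operatorname{dist}(0,\mathcal G(y'))\le\frac{5\eta}r+4Lr+\frac{256\eta}r\le\frac{262\eta}r<\epsilon.\qquad∎$$

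**Theorem 4.1.** For an exact encoding satisfying Assumptions 2.1 and 2.2, Algorithm 1 terminates almost surely, and its output is always $(R,\epsilon)$-near-stationary. The expected number of oracle calls is
$$O\!\left(\Big(1+\frac{\Delta L}{\epsilon^2}+\frac{\Delta}{\epsilon\min\{R,\rho\}}\Big)\,\min\Big\{m,\frac{G^2}{\epsilon^2}\Big\}\,\log\frac{2mG}{\epsilon}\right),$$
with an absolute implied constant.

*Proof.* Each change of center lowers $f$ by at least $\eta$, so there are at most $1+\Delta/\eta$ centers. Lemma 4.2 bounds the number of null steps at each center. By Lemma 4.1, a null step costs $O(J)$ calls in expectation. Lemma 4.3 and exactness prove that the output is near-stationary. ∎

The dependence on $m$ can be removed at the price of another factor $G/\epsilon$. Run the method of [7, Theorem 3.4] with tolerance $\epsilon/2$ and Goldstein radius $\epsilon r/(512G)$, and apply (3.3). This gives an $(R,\epsilon)$-near-stationary point with high probability after $\widetilde O(\Delta G^3/(r\epsilon^4))$ calls.

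Evaluating an order statistic already requires all branch values, so it is natural to let one call return all branch values and gradients. The null steps then disappear.

**Theorem 4.2.** Let $f=f_{(k)}$, where $f_1,\dots,f_m$ are transversal and $L$-smooth on $\mathbb R^n$, and let $f(x_0)-\inf f\le\Delta$. A deterministic method finds an $(R,\epsilon)$-near-stationary point with
$$O\Big(1+\frac{\Delta L}{\epsilon^2}+\frac{\Delta}{\epsilon R}\Big)$$
such calls. No gradient bound is needed. For $R=\epsilon/L$, the order $\Delta L/\epsilon^2$ is optimal among dimension-free bounds, for every $m$ and $k$, even for randomized methods.

*Proof.* Use (4.1) with $\rho=\infty$. In Step 1, take the linearizations at $x$ of $k$ branches with the smallest values. They satisfy $\ell(x)\le f(x)$ and (4.2), which are the only properties of cuts needed in Lemma 4.3.

The $k$-th smallest of $m$ numbers is at most the maximum of any $k$ of them. Hence $f(y)\le t+Lr^2/2$, and Step 5 is never reached. The method uses at most $2+\Delta/\eta$ calls. Its output is correct by Lemma 4.3 and Proposition 2.1.

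For the lower bound, take $f_i=\phi+i$, where $\phi$ is $L$-smooth. This family has no ties and is therefore transversal. An $(\epsilon/L,\epsilon)$-near-stationary point satisfies $\|\nabla\phi\|\le2\epsilon$. In sufficiently large dimension, finding such a point for $L$-smooth functions with initial gap $\Delta$ requires $\Omega(\Delta L/\epsilon^2)$ calls, even with randomization [20]. ∎

Without exactness or transversality, Theorems 4.1 and 4.2 remain true with $\mathcal G$ in place of $\partial f$.

## 5 Conclusion

The non-redundancy clause in Luo's definition has a quantitative consequence: gradients that cancel across a neighborhood force an approximate cancellation at a single nearby point. This gives the bundle stopping test a sharp interpretation and makes near-stationarity attainable without dependence on the dimension, in particular for quantile objectives.

The nearby point is certified to exist but is not computed, and it may be a saddle. We do not know whether the bound in Theorem 4.1 is optimal for large $m$, or whether the restriction on $r$ imposed by $\rho$ can be removed for exact encodings.

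## Appendix A Auxiliary results

The following standard genericity fact is proved here because the branches need not be twice differentiable.

**Proposition A.1.** If $f_1,\dots,f_m$ have locally Lipschitz gradients on $\mathbb R^n$, then the functions $f_i+\langle a_i,\cdot\rangle+c_i$ are transversal for almost every $(a_i,c_i)_{i=1}^m$.

*Proof.* It suffices to consider distinct indices $i_0,\dots,i_p$ with $1\le p\le n+1$. Put $F=(f_{i_j}-f_{i_0})_{j=1}^p$. Let $(A,c)\in\mathbb R^{p\times n}\times\mathbb R^p$ be the corresponding differences of the perturbations. They depend linearly and surjectively on $(a_i,c_i)_i$.

Transversality fails for these indices exactly when, for some $y$, we have $F(y)+Ay+c=0$ and the matrix $C=DF(y)+A$ has rank less than $p$. In that case,
$$(A,c)=\big(C-DF(y),\ -F(y)-(C-DF(y))y\big).$$
The matrices of rank less than $p$ form a finite union of manifolds of dimension at most $(p-1)(n+1)$. The exceptional pairs $(A,c)$ thus lie in locally Lipschitz images of finitely many manifolds of dimension at most $p(n+1)-1$. They form a null set in $\mathbb R^{p(n+1)}$. A finite union over the index sets completes the proof. ∎
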